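# Efficient Neighborhood Selection and Density Estimation for Graphical Models with Arbitrary Convex Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies continuous graphical models on $n$ nodes whose potentials are unknown convex functions of at most $r$ variables, with $r$ fixed. The potentials may be nonsmooth or infinite, and walk summable Gaussian models are the quadratic case with $r=2$. We show that every such density, on any graph, can be learned in total variation in polynomial time. If each edge carries at least $\kappa$ nats of conditional mutual information, the graph can be recovered from $\mathrm{poly}(1/\kappa)\log n$ samples. Neither result assumes a parametric form, smoothness, a condition number bound or a degree bound.

## 1 Introduction

Many graphical models for real-valued data are built from convex local terms. Spatial statistics uses squared differences between nearby sites, while image analysis prefers absolute differences. Order and Lipschitz restrictions give potentials that take the value $+\infty$. Linear structural equations with log-concave noise give one convex term per equation. These models are often badly conditioned: along a chain, the variance of a node can exceed its conditional variance by a factor that grows with the length.

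Such a model can be learned one neighborhood at a time, or as a whole. For either task, existing guarantees rest on quantitative information about the potentials. We show that convexity can replace this information.

### 1.1 Related Work

Bresler [3] proved that a node of an Ising model always has an influential undiscovered neighbor, and derived a greedy algorithm from this fact. Hamilton, Koehler and Moitra [4] extended the argument to discrete models with bounded interactions. Klivans and Meka [5] improved the sample complexity using multiplicative weights.

Yang, Etesami and Kiyavash [1] brought this approach to Gaussian models. They analyzed a greedy mutual information test under restricted eigenvalues, and proved an influence bound under walk summability. They also observed that walk summability and a minimum edge strength together bound the degree, and they asked how far the technique extends. Kelner, Koehler, Meka and Moitra [6] removed the condition number. They learn walk summable models of degree $d$ and minimum partial correlation $\rho$ in polynomial time from $O(d\rho^{-4}\log n)$ samples. For general Gaussian models, $O(d\rho^{-2}\log n)$ samples suffice in time $n^{O(d)}$ [7], and $\Omega(\rho^{-2}\log n)$ are necessary [8].

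For continuous non-Gaussian models, Shah, Shah and Wornell [9] use $e^{O(d)}\log n$ samples, assuming bounded variables and a known finite basis for the potentials. They also survey earlier results, which require incoherence or restricted strong convexity. Smedira et al. [10] analyze score matching in exponential families, with sample size polynomial in $n$.

The nonparametric class considered here is that of Kubjas et al. [11]. For a known graph, they prove that the maximum likelihood estimator exists when the graph is chordal, and is consistent when the graph is a disjoint union of cliques. Without a factorization, the log-concave maximum likelihood estimator can be computed efficiently [13, 14], but estimation suffers from the curse of dimensionality [12].

### 1.2 Our contribution

We consider two questions. (1) Is convexity of the potentials enough for efficient neighborhood selection? (2) Is it enough for efficient estimation of the whole density?

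The answer to both is yes. For the first question we prove three results.

- The influence bound of [1, 3] holds for arbitrary convex potentials, with polynomial constants (Theorem 1).
- A thresholding and pruning algorithm recovers the graph from a number of samples that is logarithmic in $n$ and polynomial in the degree (Theorem 2).
- At a node of degree $d$, the conditional mutual informations of all but $r-1$ edges sum to $O(\log^2d)$ (Theorem 3).

The third result removes the degree from the second. In particular, every pairwise convex model with edge strength $\kappa$ is recovered from $\tilde O(\kappa^{-6}\log n+\kappa^{-12})$ samples in time $n^2\log^2n\cdot\mathrm{poly}(1/\kappa)$.

For the second question, we give a polynomial-time estimator that loses at most $\varepsilon$ nats per potential, using $\mathrm{poly}(1/\varepsilon)\log n$ samples (Theorem 4). With polynomially many samples it learns the density in total variation. The graph is unknown, and may be complete. To our knowledge, no polynomial-time guarantee for this class has been published for either task.

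Section 2 develops the geometry of convex potentials. Section 3 gives the influence bound, Section 4 treats graph recovery, and Section 5 treats density estimation. The longer proofs are in Section 7.

## 2 Preliminaries

### 2.1 Graphical models with convex potentials

Let $V=\{1,\dots,n\}$ and fix $r\ge2$. Let $\mathcal K$ be the family of nonempty sets of at most $r$ nodes, so that $|\mathcal K|\le n^r$. The following assumption is in force throughout.

**Assumption 1.** The vector $X\in\mathbb R^n$ has density
$$p(x)=\frac1Z\prod_{A\in\mathcal F}\psi_A(x_A),\qquad \psi_A=e^{-\phi_A},$$
where $\mathcal F\subseteq\mathcal K$ and each $\phi_A:\mathbb R^A\to(-\infty,+\infty]$ is convex.

After a change on a null set, each set $\{\phi_A<\infty\}$ is open. We call the members of $\mathcal F$ *scopes*. Two nodes are neighbors if they share a scope, and $\mathcal N_i$ is the neighborhood of $i$. Let $\mathcal F_i$ be the family of scopes containing $i$, and let $D\ge\max_i|\mathcal F_i|$. If the degrees are at most $d$, one may take $D=(d+1)^{r-1}$.

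A Gaussian model is walk summable exactly when it is pairwise normalizable [2], so these models satisfy Assumption 1 with $r=2$. Larger $r$ covers every precision matrix $H^TH$ in which $H$ has $r$-sparse rows. It also covers the uniform distribution on any polytope defined by $r$-sparse inequalities.

The letters $C,c$ denote positive constants that depend only on $r$ and may change between occurrences. The notation $\tilde O$ hides such constants and powers of logarithms of $D$, $1/\kappa$ and $1/\varepsilon$, but never of $n$. Samples are i.i.d. Running times count operations on real numbers, including elementary functions.

We use two standard facts. Marginals of log-concave functions are log-concave (Prékopa [15]). A real log-concave variable $\xi$ with mean 0 and variance 1 has density at most 1, and satisfies $\mathbb P(\xi\ge0)\ge1/e$ and $\mathbb P(|\xi|>t)\le e^{1-t}$ [16, Section 5].

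### 2.2 Information theoretic quantities

We write $X_{-i}$ and $X_{-ij}$ for $X$ with the indicated coordinates removed. Differential entropy is denoted by $h$, and is finite for log-concave densities. The strength of a pair is
$$I_{ij}=I(X_i;X_j\mid X_{-ij})=h(X_i\mid X_{-ij})-h(X_i\mid X_{-i}).$$
It vanishes for non-neighbors. For a Gaussian pair with partial correlation $\rho$, it equals $-\frac12\log(1-\rho^2)$. The next assumption is used only where stated.

**Assumption 2.** For a known $\kappa\in(0,1]$, every edge has $I_{ij}\ge\kappa$.

### 2.3 Geometric representation

Linear terms can be moved between potentials without changing $p$. There is a useful way to distribute them.

**Lemma 1 (Balancing).** One can add a linear function to each $\phi_A$, leaving their sum unchanged, so that for all shifts $u_A\in\mathbb R^A$,
$$Z(u):=\int\prod_{A\in\mathcal F}\psi_A(x_A+u_A)\,dx\le Z.\tag{1}$$

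*Proof.* By Prékopa's theorem, $Z(u)$ is log-concave. It is positive near 0 and finite at 0, and hence finite everywhere. A supergradient of $\log Z$ at 0 gives $Z(u)\le Z\exp\sum_A\langle\gamma_A,u_A\rangle$. If $u_A=v_A$ for a single $v\in\mathbb R^n$, then $Z(u)=Z$. Applying this to $v$ and $-v$ shows that $\sum_A\langle\gamma_A,v_A\rangle=0$. Now add $\langle\gamma_A,x_A\rangle$ to $\phi_A$. ∎

Inequality (1) has the form known in statistical physics as Gaussian domination [17]. From now on the potentials are balanced. Let $\Sigma_A=\mathrm{Cov}(X_A)$, and define
$$\|e\|_A=(e^T\Sigma_A^{-1}e)^{1/2},\qquad \phi_A^\eta(x)=\sup_{\|e\|_A\le\eta}\phi_A(x+e).$$
In this norm every potential is regular on average, whatever the rest of the model looks like. Inside expectations, functions are evaluated at $X$.

**Lemma 2 (Regularity).** Each $\phi_A$ is bounded below. Add constants so that $\inf\phi_A=0$. Then:

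(a) $\phi_A(x)\le C$ whenever $\|x-\mathbb EX_A\|_A\le1/10$.

(b) $\mathbb P(\phi_A>t)\le Ce^{-ct}$.

(c) For $0<\eta\le1/20$ and $K\ge1$,
$$\mathbb E[\phi_A^\eta\wedge K-\phi_A\wedge K]\le CK\eta,\qquad \mathbb E[(\phi_A^\eta-\phi_A)\wedge1]\le C\eta\log(1/\eta).$$

*Proof.* See Appendix 7.1. ∎

We keep this normalization. The algorithms need the norms only up to a constant factor. A *frame* assigns to each $A\in\mathcal K$ a mean $\hat\mu_A$ and a covariance $\hat\Sigma_A$ that reproduce the second moment of every affine function of $X_A$ within a factor of 8. The exact moments form a frame. For any frame, the norm $|e|_A=(e^T\hat\Sigma_A^{-1}e)^{1/2}$ satisfies
$$\tfrac13|e|_A\le\|e\|_A\le3|e|_A,\qquad \mathbb P(|X_A-\hat\mu_A|_A>t)\le Ce^{-ct}.\tag{2}$$

**Lemma 3.** With probability $1-\delta$, a frame can be computed from $C\log(n/\delta)$ samples in time $Cn^r\log^2(n/\delta)$.

*Proof.* See Appendix 7.2. ∎

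Our algorithms compute a frame from separate samples, and we condition on its success.

### 2.4 Approximating a conditional density

Fix a node $i$, a frame, and a nonempty family $\mathcal G\subseteq\mathcal K$ of sets containing $i$. Choose $A_0\in\mathcal G$ to minimize the residual variance $1/(\hat\Sigma_A^{-1})_{ii}$, and call the minimum $s^2$. Let $B=A_0\setminus\{i\}$, and let $\hat x_i(x_B)$ be the corresponding affine least squares predictor. Put $u=(x_i-\hat x_i(x_B))/s$, and let $U$ be its value at $X$. Then $U$ is log-concave, and
$$\mathbb EU^2\le8,\qquad \|se_i\|_A\le3\quad\text{for all }A\in\mathcal G.\tag{3}$$
The idea of fixing the scale by one initial regression comes from [6].

**Lemma 4.** If $\mathcal F_i\subseteq\mathcal G$, then $\mathbb P\big(s\,p(X_i\mid X_{-i})>e^t\big)\le C|\mathcal F_i|e^{-t/2}$.

*Proof.* Let $\eta=5e^{-t}$. We may assume $\eta\le1/20$, since otherwise the bound is trivial. By Lemma 2(c), we have $\sum_{A\in\mathcal F_i}(\phi_A^\eta-\phi_A)\le1$ outside an event of probability $C|\mathcal F_i|\sqrt\eta$. By (3), the conditional density is then at least $p(X_i\mid X_{-i})/e$ within distance $s\eta/3$ of $X_i$. It integrates to one, so $s\,p(X_i\mid X_{-i})\le5/\eta$. ∎

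For $0<\varepsilon\le1$ and a large constant $C_0=C_0(r)$, set
$$T=C_0\log(eD/\varepsilon),\qquad K=DT,\qquad \Lambda=DK,\qquad \eta=\frac{\varepsilon}{\Lambda T}.\tag{4}$$
In the coordinates $\hat\Sigma_A^{-1/2}(x_A-\hat\mu_A)$, cut $[-T,T]^A$ into cubes of diameter at most $\eta/3$. These cubes and the complement of their union are the *cells* of $A$. Their number is at most $M=C(T/\eta)^r$.

Let $b(u)=(|u|-T)_+$. By (3), $\mathbb Eb(U)\le\varepsilon/4$. For a bounded function $f$, define the conditional density
$$q_f(x_i\mid x_{-i})\propto\exp\big(-b(u)-f(x)\big).$$

**Lemma 5.** If $\mathcal F_i\subseteq\mathcal G$, there are functions $f_A:\mathbb R^A\to[0,K]$, constant on cells, such that $f^*=\sum_{A\in\mathcal F_i}f_A$ satisfies
$$-\mathbb E\log q_{f^*}(X_i\mid X_{-i})\le h(X_i\mid X_{-i})+\varepsilon.$$

*Proof.* See Appendix 7.3. ∎

## 3 Greedy neighborhood selection via mutual information

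The next theorem shows that undiscovered dependence is always visible in a single scope. For pairwise models, it is visible in a single undiscovered neighbor.

**Theorem 1 (Influence).** Let $S\subseteq V\setminus\{i\}$ and $0<\varepsilon\le1$, and suppose that $I(X_i;X_{-i}\mid X_S)\ge2\varepsilon$. Then
$$\max_{A\in\mathcal F_i}I(X_i;X_{A\setminus\{i\}}\mid X_S)\ge\Big(\frac{\varepsilon}{3\Lambda}\Big)^2\ge\frac{c\,\varepsilon^2}{D^4\log^2(eD/\varepsilon)}.$$

*Proof.* Call the maximum $\iota$. Apply Lemma 5 with the exact moments and $\mathcal G=\mathcal F_i$. As in [4], we compare $X_i$ with resampled copies. Given $X$, draw $Y'$ from the law of $X_i$ given $X_{S\cup B}$, and $Y''$ from the law of $X_i$ given $X_S$.

Cross entropy is at least entropy, so $h(X_i\mid X_{S\cup B})\le-\mathbb E\log q_{f^*}(Y'\mid X_{-i})$. Replacing $X_i$ by $Y'$ changes neither the law of $U$ nor the normalizing constant of $q_{f^*}$. Hence
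$$I(X_i;X_{-i}\mid X_{S\cup B})\le\varepsilon+\sum_{A\in\mathcal F_i}\mathbb E\big[f_A(Y',X_{A\setminus\{i\}})-f_A(X_A)\big].$$
We have $I(X_i;X_B\mid X_S)\le\iota$. By Pinsker's inequality, $(Y',X_{-i})$ and $(Y'',X_{-i})$ are therefore within $\sqrt{\iota/2}$ in total variation. The same holds for $(Y'',X_{A\setminus\{i\}})$ and $X_A$. Each summand is thus at most $K\sqrt{2\iota}$. The chain rule gives $2\varepsilon\le\iota+\varepsilon+\Lambda\sqrt{2\iota}$, which implies the claim. ∎

**Corollary 1.** Under Assumption 2, let $\varepsilon=\kappa/2$ and $\tau=(\varepsilon/3\Lambda)^2$. Starting from $S=\emptyset$, repeatedly add a set $R\subseteq V\setminus\{i\}$ of at most $r-1$ nodes that maximizes $I(X_i;X_R\mid X_S)$. Stop when the maximum is below $\tau$. This procedure makes at most $1+C\log(eD)/\tau$ additions, and ends with $\mathcal N_i\subseteq S$.

*Proof.* If a neighbor $j$ is missing, then $I(X_i;X_{-i}\mid X_S)\ge I_{ij}\ge\kappa$, and Theorem 1 prevents stopping. After the first addition, $h(X_i\mid X_S)\le h(X_i\mid X_B)\le\log s+C$ by (3). Each later addition lowers this entropy by at least $\tau$. By Lemma 4, it never falls below $\log s-C\log(eD)$. ∎

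**Remark 1.** The exponent 2 in Theorem 1 is optimal. Consider the Gaussian model with potential $\frac12[(x_1-x_2)^2+(x_1+x_3)^2+t(x_2-x_3)^2]$, for large $t$. The edges at node 1 have strength $\Theta(1/t)$. The correlations of $X_1$ with $X_2$ and $X_3$ are $\pm1/(2t+1)$, so both mutual informations are $\Theta(1/t^2)$.

## 4 Neighborhood selection via thresholding

Corollary 1 uses exact mutual informations. Estimating them directly would cost a number of samples exponential in $|S|$. Instead, we fit the approximation of Lemma 5 by multiplicative weights, following the approach of [5], and threshold the weights.

### 4.1 The thresholding and pruning algorithms

Given $\mathcal G$, let $\mathcal H$ be the set of pairs $(A,\sigma)$, where $A\in\mathcal G$ and $\sigma:\mathbb R^A\to\{\pm1\}$ is constant on cells. Then $\log|\mathcal H|\le M+r\log n$. For a probability vector $w$ on $\mathcal H$, put
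$$f_w(x)=\Lambda\sum_{A,\sigma}w_{A,\sigma}\,\sigma(x_A),\qquad q_w=q_{f_w},\qquad \ell(w,x)=-\log q_w(x_i\mid x_{-i})-b(u).$$
Both algorithms use the parameters (4) with $\varepsilon=\kappa/13$. All calls share the frame and the samples $X^1,\dots,X^{2N}$.

**Algorithm 1: Fitting node $i$ from a set $W\subseteq V\setminus\{i\}$**

1. Set $\mathcal G=\{A\in\mathcal K:i\in A\subseteq W\cup\{i\}\}$, and compute $B$, $s$ and $\hat x_i$.
2. Let $w^1$ be uniform on $\mathcal H$, and let $\gamma=\varepsilon/(6\Lambda)$.
3. For $t=1,\dots,N$, set $w^{t+1}_{A,\sigma}\propto w^t_{A,\sigma}\exp(-\gamma g^t_{A,\sigma})$, where
$$g^t_{A,\sigma}=\sigma(X^t_A)-\int\sigma(y,X^t_{A\setminus\{i\}})\,q_{w^t}(y\mid X^t_{-i})\,dy.$$
4. Output $B$, $\bar w=\frac1N\sum_{t\le N}w^t$ and $\hat h(i,W)=\frac1N\sum_{t>N}\ell(\bar w,X^t)$.

**Algorithm 2: Selecting the neighborhood of node $i$**

1. Run Algorithm 1 with $W=V\setminus\{i\}$. Let $\bar w_j$ be the total weight of the pairs $(A,\sigma)$ with $j\in A$.
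2. *Thresholding:* set $S_i=B\cup\{j\ne i:\bar w_j\ge\varepsilon/\Lambda\}$.
3. *Pruning:* for each $j\in S_i$, run Algorithm 1 with $W=V\setminus\{i,j\}$. Output
$$S_i^p=\{j\in S_i:\hat h(i,V\setminus\{i,j\})-\hat h(i,V\setminus\{i\})>\kappa/2\}.$$

### 4.2 Algorithm efficiency

**Proposition 1.** We always have $|S_i|\le(r-1)(1+\Lambda/\varepsilon)=\tilde O(D^2/\kappa)$. Algorithm 1 runs in time $CNn^{r-1}M\log(nM)$.

*Proof.* The first claim follows from $\sum_{j\ne i}\bar w_j\le r-1$.

For the second, a cumulative sum of the $g^t_{A,\sigma}$ has the form $\sum_Q\sigma(Q)e_{A,Q}$, where $e_{A,Q}$ is the observed minus the predicted count of the cell $Q$. The total weight of $A$ is therefore proportional to $\prod_Q2\cosh(\gamma e_{A,Q})$. Given $A$, the mean of $\sigma(Q)$ is $-\tanh(\gamma e_{A,Q})$. These formulas give $f_{w^t}$ without enumerating $\mathcal H$, and averaging gives $f_{\bar w}$ and $\bar w_j$. As a function of $x_i$, the exponent $b+f_w$ is piecewise linear with $O(n^{r-1}M)$ pieces. After sorting the breakpoints, all the integrals are explicit. ∎

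### 4.3 Correctness

**Lemma 6.** Let $N\ge C\Lambda^2\varepsilon^{-2}(M+\log(n/\delta))$. For fixed $(i,W)$, with probability at least $1-\delta/n^2$:

(a) $|\hat h(i,W)+\mathbb E\log q_{\bar w}|\le2\varepsilon$.

(b) If $\mathcal N_i\subseteq W$, then $-\mathbb E\log q_{\bar w}\le h(X_i\mid X_{-i})+2\varepsilon$.

The expectations are over a fresh sample.

*Proof.* See Appendix 7.4. ∎

### 4.4 Sample complexity

**Theorem 2 (Structural consistency).** Let $\kappa\in(0,1]$. Given
$$\tilde O\Big(\frac{D^4}{\kappa^2}\Big[\log\frac n\delta+\Big(\frac{D^2}{\kappa}\Big)^r\Big]\Big)$$
samples, with probability at least $1-\delta$ Algorithm 2 returns, for every $i$, a set satisfying
$$\{j:I_{ij}\ge\kappa\}\subseteq S_i^p\subseteq\mathcal N_i.$$
Under Assumption 2 it therefore recovers the graph. The total time is $n^r\log^2(n/\delta)\,(2D/\kappa)^{O(r)}$, up to a constant depending on $r$.

*Proof.* There are $n^2$ possible calls to Algorithm 1. After halving $\delta$, we may assume that the frame is valid and that Lemma 6 holds for all of them. Write $h_0=h(X_i\mid X_{-i})$. Any conditional density $q$ that does not depend on $x_j$ satisfies
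$$-\mathbb E\log q\ge h_0+I_{ij}.\tag{5}$$

Suppose that $I_{ij}\ge\kappa$ and $j\notin B$. Delete from $f_{\bar w}$ all terms involving $j$. This changes $\log q_{\bar w}$ by at most $2\Lambda\bar w_j$, and the result does not depend on $x_j$. By (5) and Lemma 6(b), $13\varepsilon\le2\varepsilon+2\Lambda\bar w_j$. Hence $j\in S_i$.

Next, $\hat h(i,V\setminus\{i\})$ lies in $[h_0-2\varepsilon,h_0+4\varepsilon]$. If $j\notin\mathcal N_i$, so does $\hat h(i,V\setminus\{i,j\})$, and the pruning statistic is at most $6\varepsilon<\kappa/2$. If $I_{ij}\ge\kappa$, then by (5) the statistic is at least $\kappa-6\varepsilon>\kappa/2$. The running time follows from Proposition 1 and Lemma 3. ∎

### 4.5 Scalability

It remains to remove $D$. The following inequality extends the Gaussian degree bound of [1] to all convex potentials.

**Theorem 3.** If node $i$ has degree $d\ge2$, there is a set $B$ of at most $r-1$ nodes such that
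$$\sum_{j\in\mathcal N_i\setminus B}I_{ij}\le C\log^2d.$$
In particular, Assumption 2 implies $d\le C\kappa^{-1}\log^2(2/\kappa)$.

*Proof.* See Appendix 7.5. ∎

The degree bound is sharp up to the logarithms: a Gaussian star with squared partial correlations $1/(2d)$ has $I_{ij}\ge1/(4d)$ on every edge. Substituting $D=\tilde O(\kappa^{-(r-1)})$ into Theorem 2 gives the following.

**Corollary 2.** Under Assumptions 1 and 2 alone, Algorithm 2 recovers the graph with probability $1-\delta$ from
$$\tilde O\big(\kappa^{-(4r-2)}\log(n/\delta)+\kappa^{-(2r-1)(r+2)}\big)$$
samples, in time $n^r\log^2(n/\delta)\,\mathrm{poly}(1/\kappa)$. It needs to know only $r$ and $\kappa$.

**Remark 2.** For $r=2$ and bounded degree, the coefficient of $\log n$ in Theorem 2 is $\tilde O(\kappa^{-2})$. This agrees with the Gaussian bound $\rho^{-4}$ of [6]. On Gaussian models, [6] has the better dependence on the degree and no additive term.

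## 5 Estimating the model as a whole

We now drop Assumption 2 and allow any graph. By Lemma 1, all the potentials can be smoothed at once without increasing the partition function. The cost of smoothing is then a sum of local terms.

**Lemma 7.** For $0<\zeta\le c$, there are convex functions $F_A^*$, $A\in\mathcal F$, each $(1/\zeta)$-Lipschitz for $|\cdot|_A$, such that
$$\int e^{-\sum_AF_A^*(x_A)}dx\le Z,\qquad \mathbb E[F_A^*-\phi_A]\le C\zeta\log^3(1/\zeta).$$

*Proof.* See Appendix 7.6. ∎

This suggests maximum likelihood with a penalty on the sum of the Lipschitz constants. We parametrize the problem by a variant of the tent functions of [13].

**Algorithm 3: Estimating the density from $X^1,\dots,X^N$**

1. Set $\zeta=c\varepsilon/\log^3(2/\varepsilon)$, $\lambda=\varepsilon\zeta/8$ and $\Delta=\max_{A,t,t'}|X_A^t-X_A^{t'}|_A$.
2. For each $A\in\mathcal K$, introduce heights $a_{A,t}\in[0,\Delta/\zeta]$ and a slope $L_A\in[n^{-r},1/\zeta]$. With $\theta$ ranging over probability vectors on $\{1,\dots,N\}$, define
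$$F_A(x_A)=\min_\theta\Big\{\sum_t\theta_ta_{A,t}+L_A\Big|x_A-\sum_t\theta_tX_A^t\Big|_A\Big\},\qquad F=\sum_{A\in\mathcal K}F_A.$$
3. Minimize, to additive error $\varepsilon/4$,
$$J(a,L)=\frac1N\sum_{A,t}a_{A,t}+\lambda\sum_AL_A+\log\int e^{-F(x)}dx.$$
4. Output $\hat p\propto e^{-F}$.

**Theorem 4.** Let $0<\varepsilon\le1$. Given $\tilde O\big(\varepsilon^{-4}[\log(n/\delta)+\varepsilon^{-2r}]\big)$ samples, with probability at least $1-\delta$ Algorithm 3 runs in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ and outputs a density $\hat p$ satisfying Assumption 1 with
$$\mathrm{KL}(p\,\|\,\hat p)\le\varepsilon|\mathcal F|.$$
In particular, taking $\varepsilon=\alpha^2n^{-r}$, every density satisfying Assumption 1 can be learned to total variation distance $\alpha$ with $\mathrm{poly}(n,1/\alpha,\log(1/\delta))$ samples and time.

*Proof.* See Appendix 7.7. ∎

## 6 Conclusion and future work

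We showed that the main consequences of walk summability for learning follow from convexity of the potentials alone. Undiscovered neighbors have detectable influence, strong edges are few, and both the graph and the density can be learned efficiently. We do not claim that the exponents in our sample bounds are optimal. Two questions are left open.

- Can pairwise convex models be recovered in polynomial time with leading term $\tilde O(\kappa^{-1}\log n)$, matching the lower bound of [8]?
- Can the error $\varepsilon|\mathcal F|$ in Theorem 4 be replaced by $\varepsilon n$ on dense graphs, with the sample size still logarithmic in $n$?

## References

[1] Y. Yang, J. Etesami, N. Kiyavash. Efficient neighborhood selection for Gaussian graphical models. arXiv:1509.06449, 2015.

[2] D. Malioutov, J. Johnson, A. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *JMLR*, 2006.

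[3] G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.

[4] L. Hamilton, F. Koehler, A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. *NeurIPS*, 2017.

[5] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[6] J. Kelner, F. Koehler, R. Meka, A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*, 2020.

[7] S. Misra, M. Vuffray, A. Lokhov. Information theoretic optimal learning of Gaussian graphical models. *COLT*, 2020.

[8] W. Wang, M. Wainwright, K. Ramchandran. Information-theoretic bounds on model selection for Gaussian Markov random fields. *ISIT*, 2010.

[9] A. Shah, D. Shah, G. Wornell. On learning continuous pairwise Markov random fields. *AISTATS*, 2021.

[10] D. Smedira, A. Jayakumar, S. Misra, M. Vuffray, A. Lokhov. Finite sample bounds for learning with score matching. arXiv:2605.14168, 2026.

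[11] K. Kubjas, O. Kuznetsova, E. Robeva, P. Semnani, L. Sodomaco. Log-concave density estimation in undirected graphical models. arXiv:2206.05227, 2022.

[12] A. Kim, R. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 2016.

[13] M. Cule, R. Samworth, M. Stewart. Maximum likelihood estimation of a multi-dimensional log-concave density. *JRSS B*, 2010.

[14] B. Axelrod, I. Diakonikolas, A. Sidiropoulos, A. Stewart, G. Valiant. A polynomial time algorithm for log-concave maximum likelihood via locally exponential families. *NeurIPS*, 2019.

[15] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

[16] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[17] J. Fröhlich, B. Simon, T. Spencer. Infrared bounds, phase transitions and continuous symmetry breaking. *Comm. Math. Phys.*, 1976.

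[18] M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.*, 1997.

[19] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

[20] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.

[21] L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

[22] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*, 2015.

## 7 Appendix

### 7.1 Proof of Lemma 2

Choose affine coordinates in which $X_A$ has mean 0 and identity covariance, and drop the subscript $A$. Let $\pi=e^{-\Phi}$ be the marginal density. The set $\{\pi>0\}$ is open, convex and contains 0. On this set $\Phi-\phi$ is convex, by Prékopa's theorem applied to the other factors.

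*Step 1: the marginal.* This step is classical; see [18]. For $\pi(x_0)>0$ and $0<t<1$, we have $\pi((1-t)x+tx_0)\ge\pi(x)^{1-t}\pi(x_0)^t$. Integrating over $x$ gives
$$\mathbb Ee^{t(\Phi(X)-\Phi(x_0))}\le(1-t)^{-r}.\tag{6}$$
Jensen's inequality and the limit $t\to0$ give $\Phi(0)\le\mathbb E\Phi\le\inf\Phi+r$. Taking $x_0=0$ in the pointwise inequality, it follows that
$$\text{the density of }X/(1-t)\text{ is at least }(1-t)^re^{-rt}\pi.\tag{7}$$
Thus $X/(1-t)$ and $X$ are within $2rt$ in total variation. Since $\mathbb P(\|X\|\le2r)\ge1/2$, the choice $1-t=1/(40r)$ in (7) also gives $\mathbb P(\|X\|\le1/20)\ge c$.

*Step 2: the marginal controls the potential.* Choose subgradients $g$ of $\phi$ and $g'-g$ of $\Phi-\phi$ at 0. Put
$$P_0=\phi-\phi(0)-\langle g,\cdot\rangle,\qquad P=\Phi-\Phi(0)-\langle g',\cdot\rangle.$$
Then $0\le P_0\le P$ and $\mathbb EP\le r$.

The convex set $\{P\le4r\}$ has probability at least $3/4$. It contains the ball $\mathbb B=\{\|x\|\le1/10\}$. Otherwise, separation would give a unit vector $v$ with $\mathbb P(\langle v,X\rangle>1/10)\le1/4$, whereas this probability is at least $1/e-1/10>1/4$.

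On $\mathbb B$ we have $-\langle g',x\rangle=P(x)-\Phi(x)+\Phi(0)\le5r$, so $\|g'\|\le50r$. Together with (6) at $t=1/2$ and $x_0=0$, this gives $\mathbb P(P>t)\le Ce^{-ct}$ for all $t\ge0$.

*Step 3: the effect of balancing.* Let $\phi(x_0)<\infty$. Convexity gives $\phi(x+x_0/2)\le\frac12\phi(2x)+\frac12\phi(x_0)$. For $\|x\|\le1/20$, the linear terms cancel and we obtain
$$\phi(x+x_0/2)-\phi(x)\le\tfrac12(\phi(x_0)-\phi(0))+\tfrac12P_0(2x)\le\tfrac12(\phi(x_0)-\phi(0))+2r.$$
Applying (1) with only this factor shifted,
$$1\ge\mathbb Ee^{\phi(X)-\phi(X+x_0/2)}\ge c\,e^{(\phi(0)-\phi(x_0))/2}.$$
Hence $\inf\phi\ge\phi(0)-C$. Normalize $\inf\phi=0$. On $\mathbb B$ we have $0\le\phi(x)\le C+\langle g,x\rangle+4r$, so $\|g\|\le C$. Therefore $\phi(x)\le C+C\|x\|+P(x)$, which proves (a) and (b).

*Step 4: oscillation.* Let $t=10\eta$. For $\|e\|\le\eta$, convexity, (a) and $\phi\ge0$ give
$$\phi(x+e)\le(1-t)\phi\Big(\frac x{1-t}\Big)+t\phi(e/t)\le\phi\Big(\frac x{1-t}\Big)+Ct.$$
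By Step 1, $\mathbb E[\phi^\eta\wedge K]\le\mathbb E[\phi\wedge K]+2rtK+Ct$. This is the first bound in (c). For the second, use
$$(\phi^\eta-\phi)\wedge1\le\phi^\eta\wedge(K+1)-\phi\wedge(K+1)+\mathbf 1\{\phi>K\}$$
with $K=C\log(1/\eta)$, together with (b). ∎

### 7.2 Proof of Lemma 3

We use the generalized median trick, as in [19]. Let $\xi=(1,X_A)$ and $\Gamma=\mathbb E\xi\xi^T$. The coordinates of $\Gamma^{-1/2}\xi$ are affine in $X$ with second moment 1, so their fourth moments are bounded. By Chebyshev's inequality, the empirical second moment matrix of a block of $C$ samples lies between $\Gamma/2$ and $2\Gamma$ with probability at least $0.9$. Call such a block good.

Take $C\log(n/\delta)$ blocks. With probability $1-\delta$, for every $A$ more than half of them are good. Select a block whose matrix is within a factor of 4, in the positive semidefinite order, of more than half of the matrices. Every good block qualifies. The selected matrix is within a factor of 4 of a good one, and so within a factor of 8 of $\Gamma$. Use the mean and covariance of this block. ∎

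### 7.3 Proof of Lemma 5

On each cell, let $f_A$ be the supremum of $\phi_A\wedge K$ over that cell. Sums below run over $\mathcal F_i$. Define the following functions of $x_{-i}$:
$$z=\frac1s\int e^{-\sum\phi_A}dx_i,\qquad z^*=\frac1s\int e^{-b(u)-f^*}dx_i.$$
Then
$$\mathbb E\log\frac{p(X_i\mid X_{-i})}{q_{f^*}(X_i\mid X_{-i})}=\mathbb Eb(U)+\sum_A\mathbb E[f_A-\phi_A]+\mathbb E\log\frac{z^*}z.\tag{8}$$
The first term is at most $\varepsilon/4$.

On bounded cells, $f_A\le\phi_A^\eta\wedge K$. By Lemma 2(c) and (2), the second term is at most
$$CDK(\eta+e^{-cT})=C\varepsilon/T+CD^2Te^{-cT}.$$

For the third term, note that at every point either $f_A\ge\phi_A$ for all $A$, or some $f_A$ equals $K$. All the $f_A$ are nonnegative, so $e^{-f^*}\le e^{-\sum\phi_A}+e^{-K}$. Hence
$$z^*\le z+(2T+2)e^{-K}\le z+e^{-K/2}.$$
Put $G=-\log z=\sum_A\phi_A+\log(s\,p(X_i\mid X_{-i}))$. Lemmas 2(b) and 4 give $\mathbb P(G>t)\le CDe^{-ct/D}$. Therefore
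$$\mathbb E\log(1+e^{G-K/2})\le e^{-K/4}+\mathbb E[(1+G)\mathbf 1\{G>K/4\}]\le CD^2Te^{-cT}.$$
If $C_0$ is large enough, the right side of (8) is at most $\varepsilon$. ∎

### 7.4 Proof of Lemma 6

We have $\ell(w,x)=f_w(x)+\log\int e^{-b-f_w}dx_i$. This lies within $2\Lambda$ of the constant $\log(s(2T+2))$. Hoeffding's inequality on the last $N$ samples gives $|\hat h-\mathbb E\ell(\bar w,X)|\le\varepsilon$, except with probability $\delta/(2n^2)$. Since $0\le\mathbb Eb(U)\le\varepsilon$, this proves (a).

For (b), note that $\mathcal F_i\subseteq\mathcal G$. The function $f^*$ of Lemma 5 is a sum of at most $D$ cellwise constant functions bounded by $K$. So $f^*=f_{w^*}$ for some probability vector $w^*$.

The loss $\ell(\cdot,X^t)$ is convex, with gradient $\Lambda g^t$ at $w^t$, and $\|g^t\|_\infty\le2$. The regret bound for exponential weights [20, Theorem 2.2] gives
$$\sum_{t\le N}\langle g^t,w^t-w^*\rangle\le\frac{\log|\mathcal H|}\gamma+2\gamma N.$$
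Each summand lies in $[-4,4]$. By convexity, its conditional mean is at least $\Lambda^{-1}\mathbb E[\ell(w^t,X)-\ell(w^*,X)]$. The inequalities of Azuma and Jensen now give, except with probability $\delta/(2n^2)$,
$$\mathbb E[\ell(\bar w,X)-\ell(w^*,X)]\le\Lambda\Big(\frac{\log|\mathcal H|}{\gamma N}+2\gamma+C\sqrt{\frac{\log(n/\delta)}N}\Big)\le\varepsilon.$$
Combining this with Lemma 5 proves (b). ∎

### 7.5 Proof of Theorem 3

Take $B$, $s$ and $U$ from Section 2.4, with the exact moments and $\mathcal G=\mathcal F_i$. Recall that $|\mathcal F_i|\le(d+1)^{r-1}$.

*Step 1: an inequality at each scale.* Let $p_{-j}$ be the density of $X_{-j}$. For $t>0$, define
$$a(t)=\int\sqrt{p(x+te_i)\,p(x-te_i)}\,dx,$$
and define $a_j(t)$ in the same way from $p_{-j}$. We claim that
$$\sum_{j\in\mathcal N_i}\big(a_j(t)-a(t)\big)\le r-1.\tag{9}$$

For $A\in\mathcal F_i$, let $\beta_A=\sqrt{\psi_A(X_A+te_i)\psi_A(X_A-te_i)}/\psi_A(X_A)$. This lies in $[0,1]$, and $a(t)=\mathbb E\prod_{A\in\mathcal F_i}\beta_A$. By Prékopa's theorem, $p_{-j}$ is the product of $\prod_{A\in\mathcal F_i,\,j\notin A}\psi_A$ and a log-concave function. Hence $a_j(t)\le\mathbb E\prod_{A\in\mathcal F_i,\,j\notin A}\beta_A$.

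Given $X$, mark each $A\in\mathcal F_i$ independently with probability $1-\beta_A$. The difference of the two products is the probability that some scope is marked and every marked scope contains $j$. This event holds for at most $r-1$ nodes $j\ne i$ at once, which proves (9).

*Step 2: summing over scales.* Fix $j\in\mathcal N_i$. Let $\pi$ be the conditional density of $X_i$ given $X_{-ij}$, and put
$$H_j(y,y')=1-\int\sqrt{p(x_j\mid y,X_{-ij})\,p(x_j\mid y',X_{-ij})}\,dx_j\in[0,1].$$
Factoring $p$ into conditional densities gives
$$a_j(t)-a(t)=\mathbb E\int\sqrt{\pi(m+t)\pi(m-t)}\,H_j(m+t,m-t)\,dm\ge0.$$
By log-concavity, $\pi(m+v)+\pi(m-v)\ge2\sqrt{\pi(m+t)\pi(m-t)}$ for $0\le v\le t$. Integrating over $v$ shows that $2t\sqrt{\pi(m+t)\pi(m-t)}\le1$.

Given $X$, draw $Y$ from $\pi$. Let $E$ be the event that $|X_i-Y|/2\in[sd^{-k},sd^k]$, where $k=k(r)$ is a large constant. The change of variables $(y,y')=(m+t,m-t)$ gives
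$$\begin{aligned}\mathbb E[H_j(X_i,Y)\mathbf 1_E]&=4\int_{sd^{-k}}^{sd^k}\mathbb E\int\pi(m+t)\pi(m-t)H_j(m+t,m-t)\,dm\,dt\\&\le2\int_{sd^{-k}}^{sd^k}\big(a_j(t)-a(t)\big)\frac{dt}t.\end{aligned}$$

Now let $j\notin B$. Then $(Y-\hat x_i(X_B))/s$ has the law of $U$, so $\mathbb P(|X_i-Y|>2sd^k)\le16d^{-2k}$. Also, $X_i$ and $Y$ are independent given $X_{-i}$. Splitting according to whether $s\,p(X_i\mid X_{-i})>d^{k/2}$, Lemma 4 gives
$$\mathbb P(|X_i-Y|<2sd^{-k})\le C|\mathcal F_i|d^{-k/4}+4d^{-k/2}.$$
For large $k$ we get $\mathbb P(E^c)\le1/d$. Write $\bar H_j=\mathbb EH_j(X_i,Y)$. By (9),
$$\sum_{j\in\mathcal N_i\setminus B}\bar H_j\le1+4k(r-1)\log d.\tag{10}$$

*Step 3: passing to mutual information.* Let $j\in\mathcal N_i\setminus B$. Let $Q$ have density $p(x_{-i})\,p(x_i\mid x_{-ij})$, and put $R=p(x_i\mid x_{-i})/p(x_i\mid x_{-ij})$. Concavity of the square root gives $\mathbb E_Q(\sqrt R-1)^2\le2\bar H_j$.

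We have $I_{ij}=\mathbb E_Q[R\log R-R+1]$. For $\tau\ge1$, the integrand is at most $C\tau(\sqrt R-1)^2$ when $R\le e^\tau$, and at most $R\log R$ otherwise. Hence
$$I_{ij}\le C\tau\bar H_j+\mathbb E[\log R\cdot\mathbf 1\{\log R>\tau\}].\tag{11}$$
Since $j\notin B$,
$$\mathbb P\big(s\,p(X_i\mid X_{-ij})<e^{-t/2}\big)\le\mathbb P(|U|>t)+2te^{-t/2}.$$
With Lemma 4, this yields $\mathbb P(\log R>t)\le C|\mathcal F_i|e^{-ct}$. For $\tau=C\log d$, the last term of (11) is therefore at most $1/d$. Summing (11) over $j$ and using (10) proves the inequality.

Under Assumption 2 it gives $(d-r+1)\kappa\le C\log^2d$, and the degree bound follows. ∎

### 7.6 Proof of Lemma 7

Let $k_A$ be the probability density proportional to $\exp(-\|u\|_A/3\zeta)$, and define
$$e^{-F_A^*(x)}=\int\psi_A(x+u)\,k_A(u)\,du.$$
This function takes values in $(0,1]$. By Prékopa's theorem $F_A^*$ is convex. It inherits the Lipschitz constant of $\log k_A$, which is at most $1/\zeta$ for $|\cdot|_A$. The integral of $e^{-\sum F_A^*}$ is the average of $Z(u)$ over independent $u_A\sim k_A$, so it is at most $Z$ by (1).

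For the second claim, translate so that $\mathbb EX_A=0$ and drop the subscript. Let $\phi(x)<\infty$. We bound $F^*(x)$ in two ways.

First, put $t=\zeta/(1+\|x\|)$. The points $u=t(y-x)$ with $\|y\|\le1/10$ form a ball of radius $t/10$ inside $\{\|u\|\le\zeta\}$. This ball has $k$-mass at least $c(1+\|x\|)^{-r}$. On it, $\phi(x+u)\le\phi(x)+C$, by convexity and Lemma 2(a). Thus $F^*(x)-\phi(x)\le C(1+\|x\|)$.

Second, put $L=C\log(1/\zeta)$. The ball $\{\|u\|\le L\zeta\}$ has $k$-mass at least $1-\zeta$, so $F^*\le\phi^{L\zeta}+2\zeta$.

With $\omega=(\phi^{L\zeta}-\phi)\wedge1$, the two bounds give $F^*-\phi\le2\zeta+C(1+\|x\|)\,\omega$. By Lemma 2(c),
$$\mathbb E[F^*-\phi]\le2\zeta+C(1+L)\,\mathbb E\omega+C\,\mathbb E(\|X\|-L)_+\le C\zeta\log^3(1/\zeta).\qquad∎$$

### 7.7 Proof of Theorem 4

*Concentration.* Write $\hat{\mathbb E}$ for the empirical mean. We claim that, with probability $1-\delta/3$, for every $A\in\mathcal K$ and every $f$ that is 1-Lipschitz for $|\cdot|_A$,
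$$|\hat{\mathbb E}f-\mathbb Ef|\le\lambda.\tag{12}$$
We may assume $f(\hat\mu_A)=0$. Let $\xi=(|X_A-\hat\mu_A|_A-R)_+$, where $R=C\log(1/\lambda)$ is chosen so that $\mathbb E\xi\le\lambda/8$. Round each point to a $(\lambda/8)$-net of the ball of radius $R$ about $\hat\mu_A$. The net has at most $(CR/\lambda)^r$ points, and rounding moves a point by at most $\lambda/8+\xi$.

Suppose $N\ge CR^2\lambda^{-2}\big((CR/\lambda)^r+\log(n/\delta)\big)$, which is within the stated sample size. Bernstein's inequality gives $\hat{\mathbb E}\xi\le\lambda/4$. Hoeffding's inequality, with a union bound over subsets of the net, shows that the two rounded laws differ by at most $\lambda/(4R)$ in $\ell_1$. Both bounds hold for all $A$ with the required probability. The total error is at most $\lambda/4+3\lambda/8+\lambda/4$, which proves (12).

*Accuracy.* Each $F_A$ is convex and $L_A$-Lipschitz, and $F_A(X_A^t)\le a_{A,t}$. By (12), the output satisfies
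$$-\mathbb E\log\hat p\le J(a,L)\le\min J+\varepsilon/4.$$

To bound $\min J$, take $F_A^*$ from Lemma 7 and let $c_A=\min_tF_A^*(X_A^t)$. For $A\in\mathcal F$, set $a_{A,t}=F_A^*(X_A^t)-c_A$ and $L_A=1/\zeta$. This choice is feasible, and convexity and the Lipschitz bound give $F_A\ge F_A^*-c_A$. For $A\notin\mathcal F$, set $a_{A,t}=0$ and $L_A=n^{-r}$, so that $F_A\ge0$.

The constants $c_A$ cancel in $J$. With $m=|\mathcal F|$, Lemma 7 and (12) give
$$\begin{aligned}\min J&\le\hat{\mathbb E}\sum_{A\in\mathcal F}F_A^*+\log Z+\frac{m\lambda}\zeta+\lambda\\&\le\mathbb E\sum_{A\in\mathcal F}\phi_A+\log Z+Cm\zeta\log^3\frac1\zeta+\frac{2m\lambda}\zeta+\lambda.\end{aligned}$$
The first two terms add up to $h(X)$. If the constant in $\zeta$ is small enough, then
$$\mathrm{KL}(p\,\|\,\hat p)\le\frac{m\varepsilon}4+\frac{m\varepsilon}4+\frac\varepsilon8+\frac\varepsilon4\le m\varepsilon.$$
The total variation statement follows from $m\le n^r$ and Pinsker's inequality.

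*Running time.* As in [14], we combine convex optimization with random walk algorithms for log-concave densities. We use two published results. For a convex $\Gamma$-Lipschitz function $f$ on the unit ball or cube of $\mathbb R^k$, each of the following takes randomized time $\mathrm{poly}(k,\Gamma,1/\beta,\log(1/\delta))$.

- Given an evaluation oracle, compute $\log\int e^{-f}$ to additive error $\beta$ [21].
- Given an evaluation oracle with error $\beta/k$, minimize $f$ to additive error $O(\beta)$ [22].

For fixed $x$, the value $F_A(x_A)$ is the optimum of a convex program of polynomial size. It is a minimum of linear functions of $(a,L)$, and hence concave in $(a,L)$. By Hölder's inequality, $J$ is convex.

On the event (12), we have $\hat{\mathbb E}|X_A-\hat\mu_A|_A\le C$, so $\Delta\le CN$. Consider the known Euclidean norm $|x|_*=(\sum_{A\in\mathcal K}|x_A|_A^2)^{1/2}$. For all feasible parameters, $F$ is $(n^r/\zeta)$-Lipschitz in this norm, and
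$$F(X^1)\le n^r\Delta/\zeta,\qquad F(x)\ge n^{-r}|x-X^1|_*-\Delta.$$
Restricting the integral in $J$ to a ball of polynomial radius about $X^1$ therefore changes $J$ by at most $\varepsilon/16$, uniformly in the parameters. The restricted objective is still convex. It has a polynomial Lipschitz constant, on a box of polynomial dimension and size. After rescaling, the first result above evaluates it, and the second minimizes it to error $\varepsilon/8$. None of these bounds involves the condition number of $p$. ∎
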